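# Euclidean path-metrics, typical signs, and pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

The ℓ¹-path-metric bounds the distance between two ReLU networks whose weights have the same signs, but it is vacuous on networks of practical size. Gonon, Brisebarre, Riccietti and Gribonval asked whether an $\ell^q$-path-metric with $q>1$ can replace it. We show that this fails for the worst sign pattern and succeeds for typical ones. For every $1\le q\le2$, every architecture and all weight magnitudes, a weighted $\ell^q$-path-metric bounds the function distance with constant one, in the $L^{q/(q-1)}$ norm over the common signs. This range of exponents is exact. For $q=2$ and independent signs we also prove a converse: along any segment of parameters, the largest path-metric and the largest root-mean-square function distance agree up to $O(D^4)$, where $D$ is the depth. No condition on the graph or its widths is needed. The upper bound survives training, at a price set by the information that training puts into the signs. We deduce non-vacuous pruning guarantees and generalization bounds for networks with typical signs.

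## 1 Introduction

Guarantees for pruning, quantization and generalization start from the same question: how far apart are the functions $R_\theta$ and $R_{\theta'}$ implemented by two parameter vectors? For ReLU networks on any directed acyclic graph (DAG), Gonon et al. [2024b] answer with the *path-lifting* $\Phi$, which lists the products of the weights along the paths. If $\theta$ and $\theta'$ have the same signs, then

$$\|R_\theta(x)-R_{\theta'}(x)\|_1\le\max(\|x\|_\infty,1)\,\|\Phi(\theta)-\Phi(\theta')\|_1.\tag{1}$$

This inequality is rescaling-invariant and covers modern architectures. It has two weaknesses:

- it is **numerically vacuous**: the pruning bound derived from it is about $10^{26}$ on a ResNet-18;
- it has **no converse**, so a large path-metric says nothing about the functions.

Its authors ask for a version with $\ell^q$ norms, $q>1$, possibly in expectation over the inputs. These norms are far smaller in practice [Gonon et al., 2024a].

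No such version holds for all networks, as one with positive weights shows (Section 2). The right-hand side of (1) depends only on the magnitudes of the weights, so it must pay for the worst sign pattern. This work determines what happens for typical patterns. The graph and the magnitudes remain arbitrary throughout.

**The first contribution is a two-sided description of the function distance.** Let $\Delta(\theta,\theta')$ be the root mean square of $\|R_\theta(x)-R_{\theta'}(x)\|_2$ over any input distribution and over the common signs. Let $d$ be the ℓ²-path-metric, with explicit weights given in Section 2. We prove (Theorem 3.1)

$$\Delta(\theta,\theta')\le d(\theta,\theta').\tag{2}$$

Inequalities (1) and (2) are the endpoints of a family of Hausdorff–Young inequalities. Pooling, convolutions and skip connections are allowed.

The main result is the converse (Theorem 3.2). With independent signs and $\theta_t=(1-t)\theta+t\theta'$,

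$$\frac{1}{202D^4}\max_{t\in[0,1]}d(\theta,\theta_t)\le\max_{t\in[0,1]}\Delta(\theta,\theta_t)\le\max_{t\in[0,1]}d(\theta,\theta_t).\tag{3}$$

A single ReLU can lose a constant factor relative to (2), so one might expect an exponential gap. Inequality (3) shows that no choice of graph and magnitudes can compound this loss along a whole segment.

**The second contribution is to draw consequences for training, pruning and generalization.**

- *Trained networks* (Theorem 3.3). The Euclidean bound holds after any training procedure, up to a factor that compares the information acquired with the widths of the layers.
- *Pruning* (Theorem 4.1). A rescaling-invariant criterion, computed in one forward and one backward pass, comes with upper and lower error bounds.
- *Generalization* (Theorems 5.1 and 5.2). A network with typical signs can be learned at rates given by its $\ell^q$-path-norms. On Boolean inputs it can be learned to any fixed relative accuracy in polynomial time, whatever its size and depth.

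Sign symmetry is a standard tool for layered networks at initialization. It gives the moments of activations, Jacobians and curve lengths [He et al., 2015; Hanin, 2018; Hanin and Nica, 2020; Hanin et al., 2022]. These results concern one network or an infinitesimal perturbation. Finite distances have been computed at infinite width [Cho and Saul, 2009], and bounded above for layered random networks in studies of pruning [Qian and Klabjan, 2021] and learning [Jeon and Van Roy, 2022]. We know of no earlier two-sided bound, polynomial in the depth, for finite perturbations on arbitrary graphs.

**Plan.** Section 2 sets up the model and the metrics. Section 3 states the distance bounds. Sections 4 and 5 treat pruning and generalization. The longer proofs are in the appendices.

## 2 Model, random signs and weighted path-metrics

**Model.** We use the DAG networks of Gonon et al. [2024a]. Input neurons have no incoming edge, output neurons have no outgoing edge, and no neuron is both. A non-input neuron $v$ returns one of the following:

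- its pre-activation $z_v=\sum_{e=u\to v}\theta_e\,u$ (identity neuron);
- $z_v^+=\max(z_v,0)$ (ReLU neuron);
- the $k$-th largest of the numbers $\theta_eu$ (max-pooling neuron).

Outputs are identity neurons. Biases of identity and ReLU neurons are edges from an extra input equal to 1.

**Path-lifting.** A path $p$ goes from an input $p_0$ to an output, and $\Phi_p(\theta)=\prod_{e\in p}\theta_e$. The depth $D$ is the largest number of edges on a path. We say that $\theta,\theta'$ have the *same signs* if $\theta_e\theta'_e\ge0$ for all $e$.

**Random signs.** Declare any set of edges *frozen*, including all those that enter max-pooling neurons. Identity skip connections and average-pooling edges are the natural further choices. The other edges are *free*.

We multiply $\theta$ and $\theta'$ coordinate-wise by the same random vector $\sigma$, equal to 1 on frozen edges. For each neuron $v$, the signs on the free edges entering $v$ are independent and uniform in $\{\pm1\}$, conditionally on the signs entering its strict ancestors. This allows one sign per kernel coefficient in a convolutional network.

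The *plain model* is the case where no edge is frozen and all signs are independent. Its DAG is still arbitrary.

**Weighted path-metrics.** Let $k_v$ be the number of frozen edges entering $v$. For $e=u\to v$ set

$$\omega_e=\begin{cases}1/2&\text{if $v$ is a ReLU neuron and }k_v=0,\\ k_v&\text{if $e$ is frozen and $v$ is not a max-pooling neuron},\\ 1&\text{otherwise,}\end{cases}\qquad\omega_p=\prod_{e\in p}\omega_e.$$

Let $\mu$ be an input distribution with finite second moments $\nu_u=\mathbb E\,x_u^2$. Write $\|f\|_\mu^2=\mathbb E\|f(x)\|_2^2$ and

$$d(\theta,\theta')^2=\sum_p\omega_p\nu_{p_0}\big(\Phi_p(\theta)-\Phi_p(\theta')\big)^2,\qquad\Delta(\theta,\theta')^2=\mathbb E_\sigma\|R_{\sigma\odot\theta}-R_{\sigma\odot\theta'}\|_\mu^2.$$

The Euclidean path-norm is $r=r(\theta)=d(\theta,0)$. The *Euclidean cost* of an edge is

$$c_e=\sum_{p\ni e}\omega_p\nu_{p_0}\Phi_p(\theta)^2.$$

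All these quantities are unchanged by neuron-wise rescalings and by $\sigma$.

**Example.** Take a fully-connected ReLU network without biases, with $W$ inputs, hidden width $W$, depth $D\ge2$ and one output. Give the weights magnitude $\sqrt{2/W}$ in the hidden layers and $1/\sqrt W$ in the last one. Let $\mu$ be uniform on $\{\pm1\}^W$. Then

$$r=1,\qquad\|\Phi\|_1=2^{(D-1)/2}W^{D/2},\qquad\|\Phi\|_q=W^{-D(1-1/q)}\|\Phi\|_1.$$

If all weights are positive, then $R_\theta(x)=\|\Phi\|_1(\frac1W\sum_jx_j)^+$, so $\|R_\theta\|_\mu=\|\Phi\|_1/\sqrt{2W}$. Taking $\theta'=0$ and $D$ large shows that (1) has no $\ell^q$ version with $q>1$ for worst-case signs, even on average over the inputs.

## 3 Bounding function distances via $\ell^q$-path-metrics

**A Hausdorff–Young inequality.** Write $q^*=q/(q-1)$.

**Theorem 3.1.** *Let $1\le q\le2$ and let $\theta,\theta'$ have the same signs. For all inputs $x,x'$,*

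$$\Big\|\,\|R_{\sigma\odot\theta}(x)-R_{\sigma\odot\theta'}(x')\|_q\Big\|_{L^{q^*}(\sigma)}\le\Big(\sum_p\omega_p^{\,q-1}\big|x_{p_0}\Phi_p(\theta)-x'_{p_0}\Phi_p(\theta')\big|^q\Big)^{1/q}.\tag{4}$$

*The exponents are exact. If $L^{q^*}$ is replaced by $L^s$, $s\ge1$, then the inequality fails, with any universal constant, as soon as $q>2$ or $s>q^*$.*

The proof is in Appendix A. The case $q=1$ implies (1), and the case $q=2$ gives (2). By Markov's inequality, all but a fraction $\delta$ of the sign patterns satisfy $\|R_{\sigma\odot\theta}-R_{\sigma\odot\theta'}\|_\mu\le d(\theta,\theta')/\sqrt\delta$.

**Computation in three forward passes.** Replace all activations by the identity, put the weight $\omega_e\theta_e\theta'_e$ on each edge, and use the input $\nu$. The outputs sum to $\sum_p\omega_p\nu_{p_0}\Phi_p(\theta)\Phi_p(\theta')$. Expanding the square then gives $d(\theta,\theta')$ exactly, for any pair of parameters.

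**A converse on every graph.**

**Theorem 3.2.** *Consider the plain model. Let $\theta,\theta'$ have the same signs and set $\theta_t=(1-t)\theta+t\theta'$.*

1. *We have $\Delta(\theta,0)=r(\theta)$ and $2^{-(D-1)/2}d(\theta,\theta')\le\Delta(\theta,\theta')\le d(\theta,\theta')$.*
2. *The two distances agree to first order: $\lim_{t\downarrow0}\Delta(\theta,\theta_t)/t=\lim_{t\downarrow0}d(\theta,\theta_t)/t$.*
3. *Inequality (3) holds.*

The proof is in Appendix B. By the first identity, (2) is non-vacuous precisely when $d(\theta,\theta')<r(\theta)$.

**Trained networks.** Training correlates the signs, and the effect depends on the widths. The *level* of a neuron is the length of the longest path from an input to it. Define the *effective width* $W_\ell$ as the largest number such that every edge $e$ entering level $\ell$ satisfies

$$W_\ell\,c_e\le\sum\{c_{e'}:\ e'\text{ has the same origin as $e$ and enters level }\ell\}.$$

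It is rescaling-invariant. In the example of Section 2 it equals the number of neurons at level $\ell$.

**Theorem 3.3.** *Consider an architecture of the plain model. Let $\theta$ have any law $\mathbb Q$ with $\mathrm{KL}(\mathbb Q\|\mathbb P)\le K$, where $\mathbb P$ is invariant under coordinate-wise sign changes. Let $\theta'=\lambda\odot\theta$, where $\lambda$ has entries in $[0,1]$ and is a measurable function of $|\theta|$. Put $\epsilon=d(\theta,\theta')/r(\theta)$, with $0/0=0$. For every integer $k\ge1$ and $\delta\in(0,1)$, with $\mathbb Q$-probability at least $1-\delta$,*

$$\|R_\theta-R_{\theta'}\|_\mu^2\le3\,e^{(K+1)/(\delta k)}\prod_{\ell=1}^D\Big(1+\frac{96k}{\max(1,\epsilon^2W_\ell)}\Big)\;d(\theta,\theta')^2.\tag{5}$$

The proof is in Appendix C. The hypothesis on $\theta'$ covers pruning by magnitudes or by costs, and rounding towards zero.

Take $k=\lceil(K+1)/\delta\rceil$. All levels with $\epsilon^2W_\ell\ge96kD$ then contribute together a factor at most $e$, and a narrow output layer contributes one factor $O(k)$. The value of $K$ is explicit in three standard settings.

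- *Gibbs sampling.* If $d\mathbb Q\propto e^{-\beta L}d\mathbb P$ for a loss $L\ge0$ on arbitrary data, Jensen's inequality gives $K\le\beta\,\mathbb E_{\mathbb P}L$.
- *Noisy gradient methods.* Suppose each step adds an adapted update $g_i$ and noise $\mathcal N(0,s^2I)$ to a sign-symmetric initialization. Comparing with the run where $g_i=0$ gives $K\le\sum_i\mathbb E\|g_i\|_2^2/(2s^2)$.
- *Bayesian teacher–student learning.* Suppose the teacher has law $\mathbb P$ and $\theta$ is drawn from the posterior. Averaged over the data, $\theta$ has law $\mathbb P$. Thus $K=0$ for every sample size, and (2) applies directly.

The price of information cannot be removed. In the network of Section 2, give the signs independent laws of mean $\sqrt{A/W}$. This costs at most $A$ nats per neuron. Jensen's inequality gives $\mathbb E R_\theta(\mathbf 1)\ge2^{(D-1)/2}A^{D/2}$, although $r=1$.

**Proof sketch of Theorem 3.2(3).** Along the segment, each neuron is a piecewise polynomial function of $t$. The function and the path-lifting move at the same speed, so it is enough to show that the function does not turn too quickly.

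A worst-case network can turn exponentially often. With random signs, however, the polynomial piece seen at time $t$ has a law that *does not depend on $t$*. After averaging over $t$, each neuron therefore behaves like one polynomial of degree at most $D$, which has few zeros.

We propagate the first-order Taylor remainder through the graph. Each ReLU is non-expansive on this remainder, up to an additive error supported near those zeros. The errors add across layers instead of multiplying.

## 4 Rescaling-invariant pruning with non-vacuous guarantees

For a set $I$ of edges, let $\theta^I$ be $\theta$ with the weights in $I$ set to zero.

### 4.1 The Euclidean pruning criterion

Let $\alpha_u$ be the sum of $\omega_p\nu_{p_0}\Phi_p^2$ over the paths from an input to $u$. Let $\beta_v$ be the sum of $\omega_p\Phi_p^2$ over the paths from $v$ to an output. For $e=u\to v$ we have $c_e=\alpha_u\omega_e\theta_e^2\beta_v$. The method is:

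1. compute all $\alpha_u$ in one forward pass and all $\beta_v$ in one backward pass;
2. keep the $k$ edges of largest cost, and prune the set $I_k$ of the others.

This is the Euclidean analogue of the Φ-pruning of Gonon et al. [2024b]. Up to the weights $\omega$ and $\nu$, the score is the square-weight variant of SynFlow [Tanaka et al., 2020] considered by Gebhart et al. [2021]. What we add is the guarantee. Let $r_q$ be the $\ell^q$ norm of $(\sqrt{\omega_p\nu_{p_0}}\,\Phi_p(\theta))_p$.

**Theorem 4.1.** *For every $I$, every $k\ge1$ and every $1\le q\le2$,*

$$\Delta(\theta,\theta^I)^2\le\sum_{e\in I}c_e,\qquad\Delta(\theta,\theta^{I_k})\le D^{1/q}\,k^{1/2-1/q}\,r_q.\tag{6}$$

*In the plain model we also have $\sum_{e\in I}c_e\le2Dr\,\Delta(\theta,\theta^I)$. Hence, if some mask keeping $k$ weights has error $\Delta\le\varepsilon r$, then $I_k$ has error at most $\sqrt{2D\varepsilon}\,r$.*

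*Proof.* The quantity $d^2=d(\theta,\theta^I)^2$ is a sum over the paths that meet $I$. Each such path meets $I$ between 1 and $D$ times, so $d^2\le\sum_{e\in I}c_e\le Dd^2$. With (2), this gives the first bound.

Subadditivity of $a\mapsto a^{q/2}$ gives

$$\sum_ec_e^{q/2}\le D\,r_q^q.\tag{7}$$

Every $e\in I_k$ therefore has $c_e^{q/2}\le Dr_q^q/k$. Consequently $\sum_{I_k}c_e\le(Dr_q^q/k)^{2/q-1}Dr_q^q$, which is the second bound.

In the plain model, Theorem 3.2(1) and the triangle inequality give $\Delta(\theta,\theta^I)\ge r-\sqrt{r^2-d^2}$. Thus $d^2\le2r\Delta(\theta,\theta^I)$. The last claim follows because $I_k$ minimizes the total pruned cost. ∎

### 4.2 A worked example

Take the network of Section 2 with $W=512$ and $D=18$. Multiply its weights by independent standard Gaussians $g_e$, which gives the initialization of He et al. [2015]. Prune the weights with $|g_e|\le0.2533$, that is, 20% of them.

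The mean squared output is 1, and $\mathbb E[g^2\mathbb 1_{|g|\le0.2533}]\approx0.00424$. By (2), the mean squared error is at most

$$\mathbb E\,d^2\approx1-(1-0.00424)^{18}\approx0.074.$$

For the same pair of networks, the right-hand side of (1) has expectation about $7\cdot10^{24}$.

## 5 Application to generalization

For worst-case signs, the $\ell^q$-path-norm with $q>1$ gives no size-free control of capacity [Neyshabur et al., 2015]. Duplicating neurons makes it arbitrarily small without changing the function. Typical signs restore this control.

In this section the target is a scalar network $R_{\sigma\odot\theta}$ in the plain model. Its magnitudes are arbitrary and unknown to the learner. Expectations are over $\sigma$ and the sample.

**Theorem 5.1.** *Fix an architecture with $P$ weights. Assume $\nu_u=1$ for all inputs and $r(\theta)\le B$, where $B\ge1$ is known. Observe $n$ independent pairs $(X,Y)$ with $X\sim\mu$ and $Y=R_{\sigma\odot\theta}(X)+\mathcal N(0,1)$. Put $\Lambda=\ln(6B^2P^2\sqrt n)$. There is a predictive density $\hat p(\cdot|x)$ such that, for all $1\le q\le2$,*

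$$\mathbb E\,\mathrm{KL}\big(p(\cdot|X)\,\|\,\hat p(\cdot|X)\big)\le\sum_e\min\Big(c_e,\frac\Lambda n\Big)+\frac2n\le D\,r_q^q\Big(\frac\Lambda n\Big)^{1-q/2}+\frac2n,$$

*where $p$ is the true conditional density and $X$ is a fresh input.*

The middle expression has the form of the oracle risk of Donoho and Johnstone [1994] for orthogonal designs. The costs take the place of the squared coefficients.

**Theorem 5.2.** *Let $\mu$ be any distribution on $\{\pm1\}^{d_{\rm in}}$ and let $0<\varepsilon<1$. There is an algorithm that does not know the architecture, uses $(d_{\rm in}+1)^{O(1/\varepsilon)}$ noiseless samples and arithmetic operations, and returns $\hat f$ with*

$$\mathbb E\|\hat f-R_{\sigma\odot\theta}\|_\mu^2\le\varepsilon\,r(\theta)^2=\varepsilon\,\mathbb E\|R_{\sigma\odot\theta}\|_\mu^2.$$

Daniely et al. [2023] give an approximation scheme for random Xavier networks of constant depth with inputs on a sphere. Theorem 5.2 treats Boolean inputs, with any depth, graph and magnitudes.

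**Limitations.** Both results concern targets with typical signs, and neither is a uniform convergence bound. The estimator of Theorem 5.1 is not efficient.

**Sketch of the proofs.** For Theorem 5.1, inequality (2) shows that pruning and rounding give a short description of the target. The mixture argument of Yang and Barron [1999] turns its length into a risk bound. For Theorem 5.2, inequality (4) bounds the total influence of the inputs by $r^2$, so the low-degree method of Linial et al. [1993] applies. Details are in Appendix D.

## 6 Conclusion

For typical signs, the Euclidean path-metric bounds the distance between ReLU networks with constant one. In the plain model it is exact to first order, and tight along every segment up to a polynomial in the depth.

Two questions remain open. We do not know whether the polynomial converse holds for the two endpoints alone; there we only have the factor $2^{(D-1)/2}$. We also do not obtain a non-vacuous certificate for a ResNet trained on ImageNet. Theorem 3.3 excludes pooling and shared weights, and it is informative only when the widths are large compared with the information acquired.

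# Appendices

## A Proof of Theorem 3.1

We use two facts. The first is the classical Hausdorff–Young inequality for independent signs. For $1\le q\le2$,

$$\Big\|a_0+\sum_i\sigma_ia_i\Big\|_{L^{q^*}}\le\Big(|a_0|^q+\sum_i|a_i|^q\Big)^{1/q}.\tag{8}$$

It follows by Riesz–Thorin interpolation from the cases $q=1$ and $q=2$.

**Lemma A.1.** *If $(A,B)$ and $(-A,-B)$ have the same law, then for $1\le s\le\infty$,*

$$\|A^+-B^+\|_{L^s}\le2^{-1/s}\|A-B\|_{L^s},$$

*with equality when $B=0$. Moreover $\|A^+-B^+\|_{L^2}\ge\frac12\|A-B\|_{L^2}$.*

*Proof.* The variables $U=|A^+-B^+|$ and $V=|(-A)^+-(-B)^+|$ have the same law, and $U+V=|A-B|$. Use $U^s+V^s\le(U+V)^s$ and $U^2+V^2\ge(U+V)^2/2$. If $B=0$, then $UV=0$. ∎

**The inequality.** Write $v$ and $v'$ for the values of a neuron at $(\sigma\odot\theta,x)$ and $(\sigma\odot\theta',x')$. We show by induction along a topological order that, for all reals $a,b$ with $ab\ge0$,

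$$\|av-bv'\|_{L^{q^*}}^q\le\sum_{p:\ \text{input}\to v}\omega_p^{q-1}\big|a\,x_{p_0}\Phi_p(\theta)-b\,x'_{p_0}\Phi_p(\theta')\big|^q.\tag{9}$$

For an input neuron this is an equality. Otherwise we may assume $a,b\ge0$. For $e=u\to v$ put $\delta_e=a\theta_eu-b\theta'_eu'$. The induction hypothesis applies to $\delta_e$ because $(a\theta_e)(b\theta'_e)\ge0$.

Condition on the signs entering the strict ancestors of $v$, which fixes all the $\delta_e$. Let $H$ be the conditional $L^{q^*}$ norm of $av-bv'$. We claim that

$$H^q\le\sum_{e\text{ entering }v}\omega_e^{q-1}|\delta_e|^q.\tag{10}$$

- **Max-pooling neuron.** Order statistics are positively homogeneous and 1-Lipschitz in the maximum norm. Hence $|av-bv'|\le\max_e|\delta_e|$.
- **Identity neuron.** Here $av-bv'=\sum_{\rm frozen}\delta_e+\sum_{\rm free}\sigma_e\delta_e$. Apply (8), and bound the $q$-th power of the first sum by $k_v^{q-1}\sum_{\rm frozen}|\delta_e|^q$.
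- **ReLU neuron.** Here $av-bv'=(az_v)^+-(bz'_v)^+$, so the bound for identity neurons holds. If $k_v=0$, the pair $(z_v,z'_v)$ is conditionally symmetric. Lemma A.1 then improves the bound on $H^q$ by the factor $2^{-q/q^*}=2^{-(q-1)}$.

Take the $L^{q^*/q}$ norm in (10). Since $q^*/q\ge1$, the triangle inequality gives

$$\|av-bv'\|_{L^{q^*}}^q\le\sum_e\omega_e^{q-1}\|\delta_e\|^q_{L^{q^*}},$$

and (9) follows. The same triangle inequality over the outputs, with $a=b=1$, gives (4).

**The exponents.** Use identity neurons, unit weights, $x=\mathbf 1$ and $\theta'=0$.

One neuron with $j$ inputs has $L^s$ norm at least $\sqrt{j/2}$ by Khintchine's inequality, while $\|\Phi\|_q=j^{1/q}$. This forces $q\le2$.

Next put $j$ blocks in series, each made of two parallel routes. The output is a product of $j$ independent copies of $\sigma_1+\sigma_2$. Its $L^s$ norm is $2^{j(1-1/s)}$, while $\|\Phi\|_q=2^{j/q}$. This forces $s\le q^*$. ∎

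## B Proof of Theorem 3.2

**Part 1.** Repeat the induction of Appendix A with $q=2$ and $x'=x$. In the plain model every step is an equality, except the use of Lemma A.1. That step is also an equality if $\theta'=0$. In general it loses at most a factor 2 in the squared norm. A path contains at most $D-1$ ReLU neurons, so averaging over $x$ proves the claim.

**Tails.** Absorbing the signs into $\sigma$, assume $\theta,\theta'\ge0$. A *tail* $\rho$ is a path from some neuron $v$ to an output, possibly of length zero. Let $\Psi_\rho\ge0$ be the product over its edges of $\sqrt{\omega_e}$ times the weight, without the signs. Define

$$Y_\rho=\Psi_\rho\,v,\qquad Z_\rho=\sum_{e\text{ entering }v}\sigma_eY_{e\rho},$$

where $e\rho$ is $\rho$ preceded by $e$. Then:

- $Y_\rho=Z_\rho$ if $v$ is an identity neuron;
- $Y_\rho=\sqrt2\,Z_\rho^+$ if $v$ is a ReLU neuron;
- $Y_p=\sqrt{\omega_p}\,x_{p_0}\Phi_p$ for a complete path $p$.

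Let $\mathcal T_j$ consist of the tails of length $j$ and the complete paths of length less than $j$. Thus $\mathcal T_0$ lists the outputs and $\mathcal T_D$ lists the complete paths. One passes from $\mathcal T_j$ to $\mathcal T_{j+1}$ by replacing each incomplete $\rho$ with its extensions $e\rho$.

**Part 2.** Along the segment, these quantities are continuous and piecewise polynomial in $t$. Denote right derivatives by a dot. Orthogonality of the signs gives

$$\mathbb E\dot Z_\rho^2=\sum_e\mathbb E\dot Y_{e\rho}^2.$$

The squared right derivatives of $Z^+$ and $(-Z)^+$ add up to $\dot Z^2$, also at zeros of $Z$. The functions $Z_\rho$ and $-Z_\rho$ have the same law, so $\mathbb E\dot Y_\rho^2=\mathbb E\dot Z_\rho^2$. Hence, at every point,

$$\sum_{\rho\in\mathcal T_j}\mathbb E\dot Y_\rho^2\quad\text{does not depend on }j.\tag{11}$$

Compare $j=0$ with $j=D$ at $t=0$. The difference quotients are $O(1+\|x\|_2)$, so dominated convergence proves part 2.

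**Part 3: notation.** Put $t=(1-\cos s)/2$ and regard everything as a $2\pi$-periodic function of $s$. Dots now denote right derivatives in $s$, and (11) still holds. Each $Y_\rho$ and $Z_\rho$ has finitely many pieces, each a trigonometric polynomial of degree at most $D$.

Let $\|\cdot\|$ be the $L^2$ norm over uniform $s$, the signs, and $x\sim\mu$. Let $V^2$ be the common value of $\sum_{\mathcal T_j}\|\dot Y_\rho\|^2$. Set $h=1/(16D^4)$ and define

$$Tf(s)=f(s+h)-f(s)-h\dot f(s),\qquad\kappa(f)=|f+h\dot f|\;\mathbb 1_{f\cdot(f+h\dot f)<0}.$$

So $Tf$ is the Taylor remainder, and $\kappa(f)$ measures how far the tangent overshoots zero.

**Lemma B.1.** *A real trigonometric polynomial $f$ of degree at most $D$ satisfies*

$$\|Tf\|\le\tfrac12h^2D\|\dot f\|,\qquad\|\kappa(f)\|\le h^{3/2}D\|\dot f\|.$$

*Proof.* Taylor's formula gives $\|Tf\|\le\frac12h^2\|\ddot f\|$, and Parseval's identity gives $\|\ddot f\|\le D\|\dot f\|$.

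For the second bound assume $f\not\equiv0$. Pointwise,

$$\kappa(f)(s)\le|Tf(s)|+|f(s+h)|\,\mathbb 1_{f(s)f(s+h)<0}.$$

The last term vanishes unless $[s,s+h]$ contains a zero of $f$. There are at most $2D$ zeros per period, so these $s$ have normalized measure at most $Dh/\pi$. For such $s$,

$$|f(s+h)|\le h\sup|\dot f|\le h\sqrt{2D}\,\|\dot f\|,$$

because $\dot f$ has at most $2D$ nonzero Fourier coefficients. Therefore $\|\kappa(f)\|\le h^{3/2}D(\sqrt h/2+\sqrt{2/\pi})\|\dot f\|$, and the bracket is less than 1. ∎

The next lemma transfers this bound to $Z_\rho$, however many pieces it has. It adapts the representation of random gates by Bernoulli variables used by Hanin and Nica [2020]. Under density assumptions, Hanin and Rolnick [2019] prove the related fact that random networks have few linear regions on average.

**Lemma B.2.** *For every incomplete tail, $\|\kappa(Z_\rho)\|\le h^{3/2}D\|\dot Z_\rho\|$.*

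*Proof.* Fix $x$ and $s$. Let $\tau_v$ be independent uniform signs for ReLU neurons, and set $\tau_v=1$ for the other neurons. Let $\bar\sigma$ be an independent uniform sign vector. We may take $\sigma_e=\tau_u\bar\sigma_e\tau_v$ for $e=u\to v$, since this vector is uniform.

Put $\tilde v=\tau_vv$ and $\tilde z_v=\tau_vz_v$. Then

$$\tilde z_v=\sum_{e=u\to v}\bar\sigma_e(\theta_t)_e\,\tilde u,\qquad\tilde v=\tau_v(\tau_v\tilde z_v)^+\ \text{ for a ReLU neuron}.$$

Let $F_v$ be the trigonometric polynomial equal to $\tilde z_v$ just to the right of $s$. It is determined by $\bar\sigma$ and by the signs $\tau$ of the strict ancestors of $v$.

If $F_v\not\equiv0$, it has constant sign just to the right of $s$. For a ReLU neuron, the polynomial representing $\tilde v$ is then $F_v$ for one value of $\tau_v$ and $0$ for the other. The same statement is trivially true if $F_v\equiv0$.

Reveal $\bar\sigma$, and then the $\tau_v$ in topological order. The family $(F_v)$ has the law of the pre-activations of the network in which each ReLU is replaced by multiplication with an independent fair $\{0,1\}$ variable. This law does not depend on $s$.

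Both $\kappa(f)(s)$ and $\dot f(s)^2$ are unchanged when $f$ is negated, and they depend only on $f$ just to the right of $s$. So there is one random trigonometric polynomial $F$, of degree at most $D$, such that for every $s$,

$$\mathbb E\,\kappa(Z_\rho)(s)^2=\mathbb E\,\kappa(F)(s)^2,\qquad\mathbb E\dot Z_\rho(s)^2=\mathbb E\dot F(s)^2.$$

Integrate over $s$, apply Lemma B.1 to $F$, and average over $x$. ∎

**Propagating the remainder.** Let $\rho$ start at a ReLU neuron. Write $Z=Z_\rho$ and $L=Z+h\dot Z$. For almost every $s$, either $Z(s)\ne0$ or $Z(s)=\dot Z(s)=0$. In both cases

$$T(Z^+)(s)=\big[Z(s+h)^+-L(s)^+\big]+\kappa(Z)(s).$$

By Lemma A.1, the bracket has norm at most $\|TZ\|/\sqrt2$. Together with Lemma B.2 this gives

$$\|TY_\rho\|\le\|TZ_\rho\|+\sqrt2\,h^{3/2}D\|\dot Y_\rho\|.$$

The same bound is trivial for identity neurons. Orthogonality also gives $\|TZ_\rho\|^2=\sum_e\|TY_{e\rho}\|^2$.

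Set $A_j^2=\sum_{\mathcal T_j}\|TY_\rho\|^2$. The Euclidean triangle inequality yields

$$A_j\le A_{j+1}+\sqrt2\,h^{3/2}DV.$$

Complete paths give trigonometric polynomials, so $A_D\le\frac12h^2DV$ by Lemma B.1. Hence the output $R$ satisfies

$$\|TR\|=A_0\le hV\big(\tfrac12hD+\sqrt{2h}\,D^2\big)\le hV\Big(\frac1{32}+\frac{\sqrt2}4\Big)\le\frac{hV}2.$$

**Conclusion.** Since $\|\dot R\|=V$, we obtain

$$\frac{hV}2\le\|R(\cdot+h)-R\|\le2\max_t\Delta(\theta,\theta_t).$$

For the metric $d$, the curve $s\mapsto\theta_t$ has root-mean-square speed $V$ on $[0,\pi]$. Thus $\max_td(\theta,\theta_t)\le\pi V$, and

$$\max_td(\theta,\theta_t)\le64\pi D^4\max_t\Delta(\theta,\theta_t).$$

As $64\pi<202$, this is the left inequality in (3). The right one follows from (2). ∎

## C Proof of Theorem 3.3

**Lemma C.1.** *Let $X_v\ge0$ be independent. Assume $\mathbb EX_v\le m_v$ and $\mathbb EX_v^j\le4^jj!\,m_v^j$ for $j\ge2$. Assume also $\sum_vm_v\le M$ and $m_v\le\eta M$. Then for every integer $k\ge1$,*

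$$\mathbb E\Big(M+\sum_v(X_v-m_v)\Big)^k\le M^k(1+32k\eta)^k.$$

*Proof.* We may assume $M=1$ and $\eta>0$. Put $b=32\eta$. A Gamma variable of mean $m$ and scale $b$ has $j$-th moment $m(m+b)\cdots(m+(j-1)b)$. This is at least $m^j$, and at least $m\,b^{j-1}(j-1)!$.

Since $4^jj\le32^{j-1}$ for $j\ge2$, the Gamma variable of mean $m_v$ dominates every moment of $X_v$. The one of mean $1-\sum_vm_v$ dominates the powers of this constant. Expand the $k$-th power and compare term by term with independent Gamma variables. Their sum is a Gamma variable of mean 1 and scale $b$, whose $k$-th moment is at most $(1+kb)^k$. ∎

**A potential.** Fix $|\theta|$ and an input $x$, and draw uniform signs. If $d(\theta,\theta')=0$, the error vanishes for all signs by (2). So assume $0<\epsilon\le1$.

Let $\Psi_\rho\ge\Psi'_\rho\ge0$ be the tail products of Appendix B for $|\theta|$ and $|\theta'|$. For a tail starting at $v$, now define the vector

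$$Y_\rho=\big(\Psi_\rho v-\Psi'_\rho v',\ \ \epsilon\Psi_\rho v,\ \ \epsilon\Psi_\rho v'\big).$$

For a neuron $v$ and an edge $e$ entering it, put

$$X_v=\sum_{\rho\text{ from }v}\|Y_\rho\|_2^2,\qquad m_e=\sum_{\rho\text{ from }v}\|Y_{e\rho}\|_2^2,\qquad m_v=\sum_{e\text{ entering }v}m_e.$$

Let $M_\ell$ be the sum of $m_e$ over the edges from a level $\le\ell$ to a level $>\ell$, plus the sum of $X_v$ over the outputs of level $\le\ell$. For a non-output neuron, $X_v$ is the sum of $m_e$ over its outgoing edges. Hence

$$M_\ell=M_{\ell-1}+\sum_{v\text{ at level }\ell}(X_v-m_v),\qquad\sum_{v\text{ at level }\ell}m_v\le M_{\ell-1}.$$

The final value $M_D$ is at least the squared output error at $x$. The initial value $M_0$ does not depend on the signs, and $\mathbb E_xM_0=d^2+2\epsilon^2r^2=3d^2$.

**Moments at one level.** Condition on the signs entering the levels below $\ell$. The variables $X_v$ at level $\ell$ are then independent.

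For $e$ entering $v$, let $y_e$ be the vector $(Y_{e\rho})_\rho$ with each third component multiplied by $\lambda_e$. Then $\|y_e\|_2^2\le m_e$. Put $S_v=\|\sum_e\sigma_ey_e\|_2^2$.

For an identity neuron, $X_v=S_v$. For a ReLU neuron, $X_v\le2S_v$, and $\mathbb EX_v\le\mathbb ES_v$ by Lemma A.1. Khintchine's and Minkowski's inequalities give $\mathbb ES_v^j\le(2j-1)!!\,m_v^j$. As $(2j-1)!!\le2^jj!$, the moment assumptions of Lemma C.1 hold.

**No neuron dominates its level.** For $e=u\to v$ let $n_e=(u^2+u'^2)\sum_\rho\Psi_{e\rho}^2$. Then

$$\epsilon^2n_e\le m_e\le3n_e,\qquad c_e=\alpha_u\sum_\rho\Psi_{e\rho}^2.$$

If $\alpha_u>0$, the numbers $n_e$ are proportional to the costs among the edges leaving $u$. If $\alpha_u=0$, then $u=u'=0$ for $\mu$-almost every $x$. In both cases the inequality defining $W_\ell$ holds with $n_e$ in place of $c_e$. Summing it over the edges entering $v$ gives

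$$m_v\le\frac3{W_\ell}\sum_{e'\text{ entering level }\ell}n_{e'}\le\frac{3M_{\ell-1}}{\epsilon^2W_\ell}.$$

Also $m_v\le M_{\ell-1}$. So Lemma C.1 applies with $\eta=3/\max(1,\epsilon^2W_\ell)$.

**Change of measure.** Let $\Pi$ be the product in (5). Iterating over the levels gives $\|M_D\|_{L^k(\sigma)}\le M_0\Pi$. Minkowski's inequality in $x$ then gives

$$\Big\|\,\|R_{\sigma\odot\theta}-R_{\sigma\odot\theta'}\|_\mu^2\Big\|_{L^k(\sigma)}\le3d^2\,\Pi.$$

Under $\mathbb P$, the signs are uniform given $|\theta|$. By Markov's inequality, the event $\mathcal B$ that (5) fails has $\mathbb P(\mathcal B)\le e^{-(K+1)/\delta}$. Data processing gives $\mathbb Q(\mathcal B)\ln(1/\mathbb P(\mathcal B))\le K+\ln2$. Therefore $\mathbb Q(\mathcal B)\le\delta$. ∎

## D Proofs of Theorems 5.1 and 5.2

**Proof of Theorem 5.1.**

*First step: a short description.* Rescale the hidden neurons so that $\alpha_v\in\{0,1\}$. An edge $e=u\to v$ of positive cost then has $|\theta_e|\le\sqrt2B$ and $\beta_v\le B^2$.

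Prune the set $I=\{e:c_e\le\Lambda/n\}$, and let $k$ be the number of remaining edges. Round their weights towards zero to multiples of $\eta=1/(BP\sqrt n)$, and call the result $\hat\theta$. Rounding one weight at a time, each step moves the parameters by at most $B\eta$ in the metric $d$. By (2),

$$\Delta(\theta,\hat\theta)^2\le2\sum_{e\in I}c_e+\frac2n.$$

*Second step: a prior.* Draw the weights independently. Each is zero with probability $1-1/(2P)$. Otherwise it is uniform among the nonzero multiples of $\eta$ in $[-\sqrt2B,\sqrt2B]$, of which there are at most $3B^2P\sqrt n$. For every $\sigma$, this prior $\pi$ satisfies $\ln(1/\pi(\sigma\odot\hat\theta))\le1+k\Lambda$.

*Third step: the estimator.* Let $\hat p$ be the average of the Bayes predictive densities after $0,\dots,n-1$ observations. By convexity and the chain rule, its risk is at most $1/n$ times the divergence from the law of the sample to the Bayes mixture. Keeping only the term $\sigma\odot\hat\theta$ of the mixture bounds the risk by

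$$\tfrac12\|R_{\sigma\odot\theta}-R_{\sigma\odot\hat\theta}\|_\mu^2+\frac{1+k\Lambda}n.$$

Averaging over $\sigma$ gives the first inequality. The second follows from $\min(c,a)\le c^{q/2}a^{1-q/2}$ and (7). ∎

**Proof of Theorem 5.2.**

*First step: low degree.* Expand $R=R_{\sigma\odot\theta}$ on the cube as $\sum_S\hat R(S)\chi_S$, where $\chi_S(x)=\prod_{j\in S}x_j$. Apply (4) with $q=2$ and $\theta'=\theta$ to two inputs that differ only in coordinate $j$. Averaging over the cube gives

$$\sum_{S\ni j}\mathbb E\hat R(S)^2\le\sum_{p:\ p_0=j}\omega_p\Phi_p^2.$$

Thus $\sum_S|S|\,\mathbb E\hat R(S)^2\le r^2$. Let $k=\lfloor4/\varepsilon\rfloor$, and let $R_{\le k}$ be the part of $R$ of degree at most $k$. Under the uniform distribution, $\mathbb E(R-R_{\le k})^2\le r^2/(k+1)$.

Flipping an input coordinate amounts to flipping the signs of its outgoing edges, which preserves the law of $R$. Hence $\mathbb E_\sigma(R(x)-R_{\le k}(x))^2$ does not depend on $x$, and the same bound holds under $\mu$.

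*Second step: regression.* Let $\psi(x)=(\chi_S(x))_{|S|\le k}$, of dimension $M\le(d_{\rm in}+1)^k$. Then $\|\psi(x)\|_2^2=M$, and $R_{\le k}=\langle w^*,\psi\rangle$ with $\mathbb E\|w^*\|_2^2\le r^2$.

Run the classical least-mean-squares iteration from $w_1=0$:

$$a_i=\langle w_i,\psi(X_i)\rangle-R(X_i),\qquad w_{i+1}=w_i-\frac{a_i}{2M}\psi(X_i).$$

Put $b_i=R_{\le k}(X_i)-R(X_i)$. Expanding the square and using $2a_ib_i\le a_i^2+b_i^2$ gives

$$\|w_{i+1}-w^*\|_2^2\le\|w_i-w^*\|_2^2-\frac{a_i^2}{4M}+\frac{b_i^2}{2M}.$$

Summing yields $\sum_ia_i^2\le2\sum_ib_i^2+4M\|w^*\|_2^2$. Take $n=\lceil8M/\varepsilon\rceil$ and $\hat f=\frac1n\sum_{i\le n}\langle w_i,\psi\rangle$. By convexity,

$$\mathbb E\|\hat f-R\|_\mu^2\le\frac{2r^2}{k+1}+\frac{4Mr^2}n\le\varepsilon r^2.$$

Finally, $r^2=\mathbb E\|R\|_\mu^2$ by Theorem 3.2(1). ∎
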